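\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{Problem}

\newcommand\R{\mathbb{R}}
\newcommand\W{\mathcal{W}}
\newcommand\eps{\varepsilon}
\newcommand\rank{\operatorname{rank}}
\newcommand\prank{\operatorname{prank}}
\newcommand\sign{\operatorname{sign}}
\newcommand\NP{\ensuremath{\mathcal{NP}}}
\newcommand\PR{\texttt{PR}}
\newcommand\Part{\texttt{Partition}}
\newcommand\TPart{\texttt{3-Partition}}

\title{Proximity to Constant Networks:\\
A Short Proof that Bounding Proximate Rank is \NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
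The proximate rank of a single-hidden-layer hyperbolic tangent network is the
least number of hidden units to which it can be losslessly compressed after a
small $L^\infty$ perturbation. A theorem of Farrugia-Roberts states that
bounding this quantity is \NP-complete. We give a short, self-contained proof.
For hardness, we encode a number partition instance using one unit per number
and two further units, and ask whether some nearby network is constant. For
membership in \NP, we round a nearby parameter without increasing its rank. A
small change to the reduction proves strong \NP-completeness, even with no
biases and a rank bound of zero.
\end{abstract}

\section{Introduction}

A neural network can have many hidden units and yet lie close to a network
that needs very few. \citet{FR2023} introduced the \emph{proximate rank} to
measure this effect in single-hidden-layer hyperbolic tangent networks. The
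main theorem of that paper (Theorem~6.2) is that deciding whether the
proximate rank is at most a given number is \NP-complete.

The original hardness proof passes through restricted planar satisfiability,
grid drawings of graphs, a catalogue of tiles, and a geometric covering
problem. An appendix gives a shorter route through two subset sum problems and
a network of quadratic size. We show that it is enough to look at
\[
  \sum_{i=1}^n s_i\tanh(4\eps x)\;-\;T\tanh(2\eps x)\;-\;T\tanh(6\eps x),
  \qquad\text{where } \sum_{i=1}^n s_i=2T.
\]
Under a perturbation of size $\eps$, each of the first $n$ units can meet
either of the last two, but the last two cannot meet each other. To cancel
everything, one must therefore divide the numbers $s_i$ into two parts of
sum~$T$. We turn this observation into a complete proof in three steps.
\begin{enumerate}
\item In Section~\ref{sec:rank}, we derive the known formula for the rank
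  directly from the poles of $\tanh$.
\item In Section~\ref{sec:prank}, we give a criterion for proximity to a
  constant network, and we show that every parameter can be rounded to
  integers without increasing its rank.
\item In Section~\ref{sec:complexity}, we deduce \NP-hardness from the
  criterion and membership in \NP{} from the rounding.
\end{enumerate}
Beyond elementary complex analysis, the proof assumes only the
\NP-completeness of number partition. It also closes a gap in the original
argument for membership in \NP{} (Remark~\ref{rem:gap}).

\section{Related work}

\paragraph{Proximate rank.}
The definitions and the theorem are due to \citet{FR2023}, whose two hardness
proofs are the only earlier ones we know. The first uses the problem of
covering planar points by squares, whose hardness goes back to
\citet{MS1984}. The second \citep[Appendix~G]{FR2023} is the closest to ours.
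It reduces subset sum to finding a proper zero-sum subset of $n$ integers,
spreads all $n$ cyclic shifts of these integers over $n^2$ units, and sets the
rank bound to $2n-1$. We take three ideas from it: cancelling outgoing weights
encode a subset sum, integrality makes approximate cancellation exact, and two
distant units force a split. Our simplification is to put all the numbers at
one incoming weight, between two added units. Every subset can then be merged,
so the intermediate problem, the cyclic shifts, and the count of surviving
units all become unnecessary.

\paragraph{Identifiability.}
The rank formula in Lemma~\ref{lem:rank} follows from \citet{Sussmann1992} and
appears as an algorithm in \citet[Section~4]{FR2023}. Identifying units by
their complex poles is also a classical method
\citep{ASM1993,Fefferman1994}. We include the argument for completeness and
claim no novelty for it.

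\paragraph{Other hard compression problems.}
Adding negative items to turn a partition problem into a zero-sum problem is a
familiar device. For example, \citet[Lemma~7]{KKMR2011} use it in studying
sparse sums of intervals. \citet{Lee2026} proves that minimising the size of a
two-hidden-layer ReLU approximant is \NP-hard, and likewise separates optimum
zero from positive optimum. There, distance is measured between functions,
whereas here it is measured between parameters.

\section{Preliminaries}

\paragraph{Networks.}
We keep the notation of \citet{FR2023}. A \emph{parameter} with $h$ hidden
units is a vector $w=(a_1,b_1,c_1,\ldots,a_h,b_h,c_h,d)\in\W_h=\R^{3h+1}$. It
implements the function
\[
  f_w(x)=d+\sum_{i=1}^h a_i\tanh(b_ix+c_i),\qquad x\in\R.
\]
We call $a_i$, $b_i$, and $c_i$ the \emph{outgoing weight}, \emph{incoming
weight}, and \emph{bias} of unit $i$.

\paragraph{Rank and proximate rank.}
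The \emph{rank} of $w$ is the least $k$ such that some parameter in $\W_k$
implements $f_w$. In particular, $\rank(w)=0$ exactly when $f_w$ is constant.
Given a radius $\eps>0$, a \emph{neighbour} of $w\in\W_h$ is any $u\in\W_h$
with $\|u-w\|_\infty\le\eps$. The \emph{proximate rank} $\prank_\eps(w)$ is
the least rank of a neighbour of $w$.

\paragraph{Computation.}
Numbers in problem instances are rational, and are written in binary unless we
say otherwise. Neighbours may have arbitrary real components. We write
$X\to Y$ for a polynomial-time many-one reduction from $X$ to $Y$.

\section{Classes of units and rank}
\label{sec:rank}

Consider $u=(a_1,b_1,c_1,\ldots,a_h,b_h,c_h,d)$ and put $\sigma_i=\sign(b_i)$.
Sort the units with $b_i\ne0$ into \emph{classes} $\Pi_1,\ldots,\Pi_J$
according to the value of $\sigma_i\cdot(b_i,c_i)$. Call this common value the
\emph{position} $(\beta_j,\gamma_j)$ of $\Pi_j$, and call
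$\alpha_j=\sum_{i\in\Pi_j}\sigma_ia_i$ its \emph{weight}. The positions are
distinct and have $\beta_j>0$. Since $\tanh$ is odd, there is a constant
$\delta$ such that
\begin{equation}\label{eq:classes}
  f_u(x)=\delta+\sum_{j=1}^J\alpha_j\tanh(\beta_jx+\gamma_j).
\end{equation}

\begin{lemma}[Rank formula]\label{lem:rank}
The rank of $u$ is the number of its classes with nonzero weight.
\end{lemma}

\begin{proof}
We first show that an expression of the form \eqref{eq:classes}, with distinct
positions and all $\beta_j>0$, is constant on $\R$ only if every $\alpha_j$ is
zero. Suppose otherwise. Discard the zero terms and reorder so that $\beta_1$
is largest. By the identity theorem, the expression is constant as a
meromorphic function on $\mathbb{C}$. The poles of $\tanh$ are the odd
multiples of $\mathrm{i}\pi/2$. At $z=(\mathrm{i}\pi/2-\gamma_1)/\beta_1$, the
number $\beta_jz+\gamma_j$ has imaginary part in $(0,\pi/2]$, so it is a pole
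exactly when $\beta_j=\beta_1$ and $\gamma_j=\gamma_1$. Thus the first term
has a pole at $z$ and no other term does, a contradiction.

By subtraction, any two parameters implementing $f_u$ have their classes of
nonzero weight at the same positions. Each such class needs at least one unit,
and \eqref{eq:classes} shows that one unit for each is enough.
\end{proof}

\section{Cancellation and rounding of nearby parameters}
\label{sec:prank}

Call a nonempty set of units \emph{balanced} if its outgoing weights sum to
zero and its incoming weights lie in a closed interval of length $2\eps$.

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $0<\eps<1/h$, and suppose that $w\in\W_h$ has integer outgoing weights,
incoming weights greater than $\eps$, and zero biases. Then
$\prank_\eps(w)=0$ if and only if the units of $w$ can be partitioned into
balanced sets.
\end{lemma}

\begin{proof}
($\Leftarrow$): Move the incoming weights of each set to the midpoint of its
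interval. In the resulting neighbour, each set contributes zero to the
function.

($\Rightarrow$): Let $u$ be a neighbour of rank zero. Its incoming weights are
positive, so its classes partition all the units and every $\sigma_i$ is $1$.
By Lemma~\ref{lem:rank}, each class has weight zero. Now read the units of one
class in $w$. Their incoming weights are within $\eps$ of a common value.
Their outgoing weights sum to an integer of magnitude at most $h\eps<1$, hence
to zero. So the class is balanced in $w$.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
For every $u\in\W_h$, each component can be replaced by its floor or its
ceiling so that the resulting parameter $u'$ has $\rank(u')\le\rank(u)$.
\end{lemma}

\begin{proof}
In a class of weight zero, the numbers $\sigma_ia_i$ sum to zero. Their
fractional parts therefore sum to an integer $k$, which is at most the number
of non-integers among them. Round $k$ of the non-integers up and the rest
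down, obtaining integers $\sigma_ia_i'$ that still sum to zero. Having done
this in every class of weight zero, round all remaining components of $u$
towards zero.

Rounding towards zero is an odd function, which we denote by $t$. So units
with $b_i=0$ remain constant, and the units of $\Pi_j$ now contribute
\[
  \Bigl(\,\sum_{i\in\Pi_j}\sigma_ia_i'\Bigr)
  \tanh\bigl(t(\beta_j)x+t(\gamma_j)\bigr).
\]
This term vanishes if $\alpha_j=0$. By Lemma~\ref{lem:rank}, at most
$\rank(u)$ such terms survive.
\end{proof}

\section{Computational complexity of proximate rank}
\label{sec:complexity}

We reduce to the first of the following problems from the second.

\begin{problem}[\PR]
Given $h,r\in\mathbb{N}$, a parameter $w\in\W_h$, and a radius $\eps>0$,
decide whether $\prank_\eps(w)\le r$.
\end{problem}

\begin{problem}[\Part]
Given positive integers $s_1,\ldots,s_n$ and $T$ with $\sum_i s_i=2T$, decide
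whether the $s_i$ can be divided into two parts, each of sum $T$.
\end{problem}

Problem \Part{} is \NP-complete \citep{Karp1972}. Requiring an even total
costs nothing, since all the numbers can be doubled.

\begin{theorem}\label{thm:main}
Problem \PR{} is \NP-complete.
\end{theorem}

\begin{proof}
($\Part\to\PR$, reduction):
Set $h=n+2$, $\eps=1/(n+3)$, and $r=0$. Let $w$ have all biases zero
(including $d$) and the following units.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & left anchor & item $i$ \ ($1\le i\le n$) & right anchor\\
\midrule
incoming weight & $2\eps$ & $4\eps$ & $6\eps$\\
outgoing weight & $-T$ & $s_i$ & $-T$\\
\bottomrule
\end{tabular}
\end{center}
This takes polynomial time. By Lemma~\ref{lem:cancel}, the instance is
affirmative exactly when the units can be partitioned into balanced sets.

($\Part\to\PR$, equivalence):
If the items divide into two parts of sum $T$, adding one anchor to each part
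gives two balanced sets. Conversely, a balanced set contains an anchor,
because the $s_i$ are positive. It cannot contain both, because they are
$4\eps$ apart. A partition into balanced sets therefore has exactly two sets,
and the items in each sum to $T$.

($\PR\in\NP$):
By Lemma~\ref{lem:rank}, multiplying a parameter by a positive scalar
preserves its rank. Multiplying $w$ and $\eps$ by the product of their
denominators thus gives an equivalent integer instance of polynomial size. The
neighbours now form a box with integer corners, so rounding a neighbour gives
a neighbour. By Lemma~\ref{lem:round}, the instance is affirmative exactly
when some \emph{integer} neighbour has rank at most $r$. Take this neighbour
as the certificate. Its components have magnitude at most
$\|w\|_\infty+\eps$, so it has polynomial length. Its distance from $w$ and,
by Lemma~\ref{lem:rank}, its rank can be computed in polynomial time.
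\end{proof}

\begin{remark}\label{rem:gap}
The certificate in \citet[proof of Theorem~6.2]{FR2023} is a partition of only
those units with $|b_i|>\eps$. However, a unit with $|b_i|\le\eps$ may be
needed to cancel another unit. The parameter $(2\eps,2\eps,0;\,0,0,0;\,0)$
from Example~C.2 of that paper shows this. It has the constant neighbour
$(\eps,\eps,0;\,-\eps,\eps,0;\,0)$, but it has no certificate of that form for
$r=0$, because the first unit alone cannot be eliminated. Rounding treats all
units alike and so covers this case.
\end{remark}

\section{Discussion}

Two anchors suffice to embed number partition in the search for a nearby
constant network, and rounding lets a nearby parameter serve as its own
certificate. We close with two questions about the scope of this argument.

\paragraph{Is anything lost by reducing from a numerical problem?}
Problem \Part{} is hard only in the weak sense, whereas the original planar
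reduction uses polynomially bounded numbers. Appendix~\ref{apx:strong}
recovers this feature by using more anchors, and extends it to biasless
networks and rank bound zero. The planar reduction does show one further fact,
separate from the theorem: hardness persists when all outgoing weights are
equal and positive. Our instances use both signs.

\paragraph{Can the proximate rank be approximated?}
Not within any multiplicative factor in polynomial time, unless
$\mathcal{P}=\NP$. Any value between $\prank_\eps(w)$ and
$\rho\cdot\prank_\eps(w)$ reveals whether the proximate rank is zero, even if
the factor $\rho\ge1$ depends on the instance. Guarantees of this kind would
require additional assumptions on the network or some slack in the radius.

\appendix
\part*{Appendices}

The proof of Theorem~\ref{thm:main} does not depend on either appendix.
Appendix~\ref{apx:strong} strengthens the theorem to numbers written in unary.
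Appendix~\ref{apx:arch} extends it to the other architectures considered by
\citet[Appendices~G and~H]{FR2023}.

\section{Bounding proximate rank is strongly \NP-complete}
\label{apx:strong}

\begin{problem}[\TPart]
Given positive integers $s_1,\ldots,s_{3m}$ and $T$ with $T/4<s_i<T/2$ and
$\sum_i s_i=mT$, decide whether the $s_i$ can be divided into $m$ parts, each
of sum $T$.
\end{problem}

This problem is \NP-complete even when its numbers are written in unary
\citep[Problem~SP15]{GJ1979}.

\begin{theorem}\label{thm:strong}
Problem \PR{} remains \NP-complete when $r=0$, all biases are zero, and all
numerators and denominators are written in unary.
\end{theorem}

\begin{proof}
Membership in \NP{} follows from Theorem~\ref{thm:main}.

($\TPart\to\PR$, reduction):
Set $h=5m$, $\eps=1/(5m+1)$, and $r=0$. Use zero biases and the following
units, for $1\le j\le m$ and $1\le i\le3m$.
\begin{center}
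\begin{tabular}{lccc}
\toprule
 & anchor $L_j$ & item $i$ & anchor $R_j$\\
\midrule
incoming weight & $(1+j/m)\eps$ & $2\eps$ & $(3+j/m)\eps$\\
outgoing weight & $2T$ & $s_i$ & $-3T$\\
\bottomrule
\end{tabular}
\end{center}
All numerators and denominators are polynomially bounded in $m$ and $T$, and
Lemma~\ref{lem:cancel} applies.

($\TPart\to\PR$, equivalence):
Given $m$ parts of sum $T$, adding $L_j$ and $R_j$ to the $j$th part gives a
partition into balanced sets.

Conversely, take a partition into balanced sets, and let $G_j$ be the set
containing $L_j$. We show by induction on $j$ that $G_j$ consists of $L_j$,
$R_j$, and items of sum $T$. The set $G_j$ must contain some $R_k$, since only
these units have negative outgoing weight. For $k>j$, the unit $R_k$ is more
than $2\eps$ from $L_j$. For $k<j$, by induction, $R_k$ lies in $G_k$, which
does not contain $L_j$. So $G_j$ contains $R_j$ and no other $R_k$. Its units
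other than $L_j$ and $R_j$ have positive outgoing weights summing to $T$, so
they are all items. This completes the induction. The disjoint sets
$G_1,\ldots,G_m$ contain items of total $mT$, hence every item.
\end{proof}

\section{Biasless and multi-dimensional networks}
\label{apx:arch}

Theorems~\ref{thm:main} and~\ref{thm:strong} hold in both of the following
settings.

\paragraph{Networks without biases.}
Suppose that the architecture fixes $d$ and every $c_i$ at zero. Then $\delta$
and every $\gamma_j$ in \eqref{eq:classes} are zero, so Lemma~\ref{lem:rank}
holds within this architecture. The reductions, the perturbation in
Lemma~\ref{lem:cancel}, and the rounding in Lemma~\ref{lem:round} never
introduce a nonzero bias. All the proofs therefore apply as written.

\paragraph{Networks with several inputs and outputs.}
Fix $p,q\ge1$, and let $x,b_i\in\R^p$ and $a_i,d\in\R^q$, with $b_ix$ read as
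an inner product. For hardness, pad a scalar instance with zero coordinates. A
constant neighbour of the scalar instance can be padded in the same way.
Conversely, deleting the added coordinates from a constant neighbour $u$ of
the padded instance gives a neighbour of the scalar instance. It implements
the first component of $f_u(x_1,0,\ldots,0)$, which is constant.

For membership, follow \citet{FR2023} in letting $\sigma_i$ be the sign of the
first nonzero component of $b_i$, and define classes as before. Their
positions are distinct even up to sign. Only the first paragraph of the proof
of Lemma~\ref{lem:rank} needs a further argument. Suppose some $\alpha_j$ is
nonzero. Choose $v\in\R^p$ orthogonal to none of the nonzero vectors among the
$\beta_k$ and $\beta_k\pm\beta_l$. The pairs $(\beta_k\cdot v,\gamma_k)$ then
have nonzero first components and are still distinct up to sign. Restrict
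\eqref{eq:classes} to the line $\R v$ and to an output coordinate in which
$\alpha_j$ is nonzero. This gives a scalar network with a class of nonzero
weight, which is nonconstant by the scalar lemma. Hence the rank formula
holds. Lemma~\ref{lem:round} applies coordinate by coordinate, and the integer
certificate is verified as before.

\end{document}
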